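\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Dcal}{\mathcal D}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\d}{\mathrm d}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\EA}{\mathrm{EA}}
\newcommand{\NG}{\mathrm{NG}}

\title{Sharp pathwise regret for online monotone density estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider sequential prediction under log-loss against the best non-increasing density on $[0,1]$ with values in $[a,b]$. Hore, Wang and Ramdas showed that expert aggregation has regret $O(\sqrt{n\log n})$ when $a>0$ and the observations are well separated. We remove both conditions and determine the optimal regret, including its leading constant. With the best choice of experts, aggregation has worst-case regret $(1+o(1))(\Lambda_{\EA}^2\,n\log^2n/32)^{1/3}$. The minimax regret over all algorithms is of smaller order and equals $\frac32(\Lambda_\star^2\,n)^{1/3}+O(\log n)$. Here $\Lambda_{\EA}$ and $\Lambda_\star$ are explicit functions of $a$ and $b$. Both values are attained in polynomial time by algorithms that output monotone densities. As an application, we construct a single p-to-e calibrator that is within $O(\log n)$ of the minimax regret for every $a$, $b$ and $n$, and that also competes with the unconstrained Grenander estimator.
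\end{abstract}

\section{Introduction}
This paper concerns the online estimation of a monotone density from an arbitrary sequence $x_1,x_2,\ldots\in[0,1]$. Write $\Dcal$ for the set of non-increasing probability densities on $[0,1]$, $\lambda$ for Lebesgue measure, and
\[
\Dcal_{a,b}:=\{f\in\Dcal: a\le f\le b\},\qquad 0\le a<1<b<\infty .
\]
An \emph{algorithm} $\hat f=(\hat f_t)$ chooses a density $\hat f_t$ on $[0,1]$ as a measurable function of $x_1,\ldots,x_{t-1}$. The problem was introduced by \citet{HWR}, whose notation we keep. It matters for sequential testing because monotone densities are the functions that convert p-values into e-values.

\subsection{Regret and risk}
The cumulative loss of an algorithm is $\Lcal(\hat f,n)=-\sum_{t\le n}\log\hat f_t(x_t)$, and $\Lcal(f,n)$ is the loss of always predicting with $f$. Our main object is
\[
\Reg(\hat f;n,a,b):=\Lcal(\hat f,n)-\min_{f\in\Dcal_{a,b}}\Lcal(f,n).
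\]
A minimizer on the right is called a constrained Grenander estimator. The \emph{minimax regret} is
\[
R_n(a,b):=\inf_{\hat f}\ \sup_{x\in[0,1]^n}\Reg(\hat f;n,a,b).
\]
For iid observations with density $q$, the excess KL-risk is $\E[\Lcal(\hat f,n)-\Lcal(q,n)]$. When $q\in\Dcal_{a,b}$, any regret bound valid for all sequences also bounds this risk. Throughout, asymptotic notation refers to $n\to\infty$ with $a,b$ fixed, and is uniform in the data.

\subsection{Earlier regret bounds and the Grenander estimator}
The closest result is Theorem~2.3 of \citet{HWR}. For $a>0$ and $0<\gamma<\beta-\frac12$, it bounds the regret of an expert aggregation algorithm by $\Gamma(a,b,\beta)\sqrt{n\log n}$ on the set
\[
\mathcal S_n(\beta,\gamma):=\Bigl\{x\in[0,1]^n:\ \min_{i\ne j}|x_i-x_j|\ge n^{-\beta},\ \max_i x_i\le1-n^{-\gamma}\Bigr\}.
\]
The same paper obtains risk $O(n^{1/3})$ in the iid setting, again for $a>0$. We know of no later improvement of the pathwise bound.

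The exponent $1/3$ is familiar from neighbouring problems. For online isotonic regression on a known design, \citet{KKM} prove an upper bound $O(n^{1/3}\log^{2/3}n)$ for exponential weights and a lower bound $\Omega(n^{1/3})$. We borrow two of their ideas: rounding the levels of an isotonic fit has only a second-order cost, and weights on staircases can be summed by dynamic programming. For monotone distributions on large finite alphabets, \citet{Shamir} gives lower bounds of order $n^{1/3}$ on the worst-case redundancy, and upper bounds that are larger by factors growing with $n$; see also \citet{AJOS}. \citet{CBL} bound log-loss regret by metric entropy and show, for other classes, that Bayesian averaging can be suboptimal.

Exact results start from the identity of \citet{Shtarkov}, which expresses minimax regret through the integral of the maximized likelihood. In Gaussian location models, \citet{Mourtada} writes this integral in terms of intrinsic volumes. These were computed for bounded monotone functions by \citet{GV}, and the two results together yield a Gaussian counterpart of our factor $3/2$, without the constraint of unit mass. For densities, we use the description of the maximum likelihood estimator by a concave majorant \citep{Grenander} and the classical decomposition of that majorant into faces \citep{SA,GP}. We then tilt the faces into a Poisson process, in the manner of \citet{Sinai}.

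\subsection{Our contributions}
\paragraph{Online monotone density estimation.}
\begin{itemize}
\item We give experts for which aggregation has regret of order $n^{1/3}\log^{2/3}n$ on every sequence, with $a=0$ allowed. We prove that no choice of experts in $\Dcal_{a,b}$ and no prior improves the leading constant, even on well-separated sequences.
\item We determine $R_n(a,b)$ up to an additive $O(\log n)$. It has order $n^{1/3}$, so every mixture of monotone densities is suboptimal by a factor of order at least $\log^{2/3}n$.
\item We attain the minimax regret with monotone predictions in polynomial time.
\end{itemize}
\paragraph{Application to sequential testing.}
\begin{itemize}
\item We build a calibrator with no tuning parameters whose regret is $R_n(a,b)+O(\log n)$ for all $a,b$ at once. It also has a pathwise guarantee against all of $\Dcal$.
\end{itemize}

\paragraph{Organization of the paper.}
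Section~\ref{sec:main} defines the algorithms, states the two main theorems and reduces them to a few lemmas. Section~\ref{sec:testing} treats calibration. The lemmas are proved in Appendix~\ref{app:proofs}, using the auxiliary facts in Appendix~\ref{app:support}.

\section{Online monotone density estimation}\label{sec:main}
We study two algorithms.

\paragraph{Expert aggregation algorithm.}
Given a prior $\pi$ on $\Dcal$, which may depend on $n$, the expert aggregation (EA) algorithm predicts
\[
\hat f^{\,\pi}_t(u)=\frac{\int g(u)\prod_{i<t}g(x_i)\,\pi(\d g)}{\int\prod_{i<t}g(x_i)\,\pi(\d g)} .
\]
The product of these predictions telescopes, so
\begin{equation}\label{eq:mix}
\Lcal(\hat f^{\,\pi},n)=-\log\int\prod_{i\le n}g(x_i)\,\pi(\d g).
\end{equation}
The algorithm of \citet{HWR} is the case where $\pi$ is uniform on a finite subset of $\Dcal_{a,b}$.

\paragraph{Normalized Grenander algorithm.}
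Split $[0,1]$ into $M=\lceil nb\rceil$ equal cells, each containing its right endpoint, with $0$ assigned to the first. Let $\mathcal H$ be the set of non-increasing functions $h:[0,1]\to[a,b]$ that are constant on cells. They need not integrate to one. Put
\begin{equation}\label{eq:W}
W_n(x_1,\ldots,x_n)=\max_{h\in\mathcal H}\ e^{\,n-n\int h}\prod_{i\le n}h(x_i),
\end{equation}
and let $W_t(x_1,\ldots,x_t)$ be the integral of $W_n$ over its last $n-t$ arguments. The normalized Grenander (NG) algorithm predicts
\[
\hat f^{\,\NG}_t(u)=\frac{W_t(x_1,\ldots,x_{t-1},u)}{W_{t-1}(x_1,\ldots,x_{t-1})},\qquad t\le n.
\]
This is a binned, Poissonized form of Shtarkov's normalized maximum likelihood. Since $W_n\ge1$ and $W_n$ is non-increasing in each argument, every prediction belongs to $\Dcal$.

\paragraph{Two constants.}
For $\theta\in\Theta:=(-\frac1{b-1},\frac1{1-a})$, the function $p_\theta(s)=1-\theta+\theta s$ is positive on $[a,b]$. It satisfies $\int_0^1p_\theta(f)=1$ for every density $f$. Define
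\[
\Lambda_\theta=\int_a^b\frac{\d s}{\sqrt{s\,p_\theta(s)}},\qquad
\Lambda_\star=\min_{\theta\in\Theta}\Lambda_\theta,\qquad
\Lambda_{\EA}=\min_{\theta\in\Theta,\ \theta\le1}\Lambda_\theta .
\]
By Lemma~\ref{lem:theta}, the first minimum is attained at a unique $\theta_\star$. Moreover $\Lambda_{\EA}=\Lambda_\star$, except when $a>0$ and $\log(b/a)>1/a-1/b$, in which case $\Lambda_{\EA}=\log(b/a)$. Both constants are at most $\min\{\log(b/a),\,2(\sqrt b-\sqrt a)\}$. For example, $(a,b)=(0,3)$ gives $\theta_\star=0$ and $\Lambda_\star^2=\Lambda_{\EA}^2=12$.

\subsection{The optimal regret of the EA algorithm}
We write
\[
r_n:=\Bigl(\frac{n\log^2n}{32}\Bigr)^{1/3}.
\]

\begin{theorem}[Sharp regret of EA]\label{thm:EA}
Fix $0\le a<1<b<\infty$.
\begin{enumerate}
\item[(i)] There are finite sets $\mathcal E_n\subset\Dcal_{a,b}$ such that, with $\pi$ uniform on $\mathcal E_n$, every $x\in[0,1]^n$ satisfies
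\[
\Reg(\hat f^{\,\pi};n,a,b)\le(1+o(1))\,\Lambda_{\EA}^{2/3}\,r_n .
\]
The predictions can be computed with a number of real operations polynomial in $n$.
\item[(ii)] For every prior $\pi$ on $\Dcal_{a,b}$, there is $x\in\mathcal S_n(2,1)$ with
\[
\Reg(\hat f^{\,\pi};n,a,b)\ge(1-o(1))\,\Lambda_{\EA}^{2/3}\,r_n ,
\]
where $o(1)$ does not depend on $\pi$. For priors on all of $\Dcal$, the same holds with $\Lambda_\star$ in place of $\Lambda_{\EA}$.
\end{enumerate}
\end{theorem}

Since $\mathcal S_n(2,1)\subset\mathcal S_n(\beta,\gamma)$ for $\beta\ge2$ and $\gamma\ge1$, the separation conditions that hold for iid samples do not help EA.

The logarithm comes from the locations of the jumps. On data that form about $n^{1/3}$ tight clusters, a competitive expert must place each jump within about $n^{-2/3}$ of a cluster. Clusters are about $n^{-1/3}$ apart, so each jump costs $\frac13\log n$ in log prior weight. The NG algorithm avoids this cost, because clustered sequences contribute little to the integral of $W_n$.

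\subsection{The minimax regret}

\begin{theorem}[Minimax regret]\label{thm:NG}
Fix $0\le a<1<b<\infty$. Then
\[
R_n(a,b)=\tfrac32\,(\Lambda_\star^2\,n)^{1/3}+O(\log n).
\]
For each $\theta\in\Theta$, the NG algorithm satisfies
\begin{equation}\label{eq:NG}
\sup_{x\in[0,1]^n}\Reg(\hat f^{\,\NG};n,a,b)\le\tfrac32(\Lambda_\theta^2\,n)^{1/3}+\tfrac32\log(n+1)+2
\end{equation}
for all large $n$, and for all $n\ge1$ if $\theta\in[0,1]$. Its predictions can be computed with a number of real operations polynomial in $n$ and $b$.
\end{theorem}

The lower bound applies to all algorithms, monotone or not. For $a>0$, taking $\theta=1$ in \eqref{eq:NG} gives the leading term $\frac32n^{1/3}\log^{2/3}(b/a)$ at every $n$.

\subsection{Proof of the bounds for EA (Theorem~\ref{thm:EA})}\label{sec:EAproof}
We use the following normalization in both parts. If $h:[0,1]\to[a,b]$ is non-increasing and $\int h\ge1$, then
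\begin{equation}\label{eq:norm}
h^\circ:=a+c_h(h-a)\in\Dcal_{a,b}\quad\text{and}\quad h^\circ\ge c_hh,\qquad\text{where }c_h:=\frac{1-a}{\int h-a}.
\end{equation}

\medskip\noindent\textbf{Step 1: the expert class and its size.}
For large $n$, set
\begin{gather*}
K=\lceil n^{1/3}\rceil,\qquad a_n=\max\{a,n^{-2/3}\},\qquad \tau=\frac{\sqrt b-\sqrt{a_n}}K,\\
\delta=\Bigl(\frac{4\Lambda_{\EA}\log n}n\Bigr)^{1/3},\qquad
k=\Bigl\lceil\frac{\Lambda_{\EA}}\delta\Bigr\rceil+\Bigl\lceil\frac K{\log n}\Bigr\rceil+4 .
\end{gather*}
A \emph{staircase} is a function $h$ with $h(0)=b$ and
\[
h(u)=\bigl(\sqrt{a_n}+i_l\,\tau/K\bigr)^2\quad\text{for }u\in\bigl((l-1)/K^2,\,l/K^2\bigr],\qquad l=1,\ldots,K^2 .
\]
Here $K^2\ge i_1\ge\cdots\ge i_{K^2}\ge0$ are integers taking at most $k$ distinct values, and those outside $\{0,K^2\}$ are congruent to each other modulo $K$. Let $\mathcal E_n$ consist of the functions $h^\circ$ for staircases $h$ with $\int h\ge1$. The map $h\mapsto h^\circ$ is injective, because $h^\circ(0)$ determines $c_h$.

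A staircase is specified by a residue modulo $K$, a subset of at most $K+2$ available levels, and fewer than $k$ jump locations. Hence $|\mathcal E_n|\le K2^{K+2}(eK^2/k)^k$. Since $k\sim\Lambda_{\EA}/\delta\asymp(n/\log n)^{1/3}$,
\begin{equation}\label{eq:size}
\log|\mathcal E_n|\le(1+o(1))\frac{\Lambda_{\EA}\log n}{3\delta}.
\end{equation}

A prediction of EA is a ratio of two sums of likelihoods over $\mathcal E_n$. To compute such a sum, fix the residue and the two integers $\sum_li_l$ and $\sum_li_l^2$. There are polynomially many choices, and each determines $c_h$. The likelihood is then a product over $l$ of factors depending only on $i_l$, times a fixed factor for observations at $0$. It can therefore be summed by a recursion in $l$ whose state consists of $i_l$, the number of values used so far, and the two partial sums.

\medskip\noindent\textbf{Step 2: approximating the constrained Grenander estimator.}
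The next lemma rests on the first-order conditions of the estimator and on a randomly shifted quantizer, a standard device in source coding \citep{GN}.

\begin{lemma}\label{lem:approx}
Uniformly in $x\in[0,1]^n$,
\[
\min_{g\in\mathcal E_n}\Lcal(g,n)-\min_{f\in\Dcal_{a,b}}\Lcal(f,n)\le(1+o(1))\,\frac{n\delta^2}{24}.
\]
\end{lemma}

Our choice of $\delta$ gives $\Lambda_{\EA}\log n/(3\delta)+n\delta^2/24=\Lambda_{\EA}^{2/3}r_n$. Thus \eqref{eq:mix}, \eqref{eq:size} and Lemma~\ref{lem:approx} prove part (i).

\medskip\noindent\textbf{Step 3: random clusters that no fixed expert fits.}
Call $\varphi\in\Dcal$ \emph{regular} if it is continuously differentiable with $\varphi>0$ and $\varphi'<0$ on $[0,1]$. Put
\[
J(\varphi)=\int_0^1\bigl(\varphi'(u)^2/\varphi(u)\bigr)^{1/3}\,\d u .
\]

\begin{lemma}\label{lem:clusters}
Let $\varphi$ be regular. There is a random pair $(z,\bar\varphi)$, taking finitely many values, with the following properties. The sequence $z$ satisfies $0<z_1\le\cdots\le z_n\le1$, and $\bar\varphi\in\Dcal$ is obtained by averaging $\varphi$ over the intervals of a partition. For every non-increasing $g\ge0$ with $\int_0^1g\le1$,
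\[
\E\prod_{i\le n}\frac{g(z_i)}{\bar\varphi(z_i)}\le\exp\{-(1-o(1))J(\varphi)\,r_n\},
\]
where $o(1)$ depends on $\varphi$ but not on $g$.
\end{lemma}

\medskip\noindent\textbf{Step 4: from clusters to regret.}
Let $f\in\Dcal_{a,b}$ equal $a$ on $(\ell,1]$ for some $\ell\in(0,1]$. Put $m=1-a(1-\ell)$, and suppose that $\varphi(u)=\ell f(\ell u)/m$ is regular. Take $(z,\bar\varphi)$ from Lemma~\ref{lem:clusters} and set
\[
x_i=\ell'z_i+i/n^2,\qquad \ell'=\ell(1-2/n).
\]
Then $x\in\mathcal S_n(2,1)$.

To build a comparator, let $\bar f(u)=m\bar\varphi(u/\ell)/\ell$ on $[0,\ell]$ and $\bar f=a$ on $(\ell,1]$, so that $\bar f\in\Dcal_{a,b}$. The shifted function $h(u)=\bar f((u-1/n)_+)$ satisfies $1\le\int h\le1+b/n$ and $h(x_i)\ge\bar f(\ell z_i)$. By \eqref{eq:norm},
\[
h^\circ(x_i)\ge(1-O(1/n))\,m\bar\varphi(z_i)/\ell .
\]
For an expert $g$, put $\tilde g(u)=\ell'g(\ell'u)/m$, so that $g(x_i)\le m\tilde g(z_i)/\ell'$. We have $\int\tilde g\le1$ for all $g\in\Dcal_{a,b}$, and for all $g\in\Dcal$ if $\ell=1$. In either case, \eqref{eq:mix} and Lemma~\ref{lem:clusters} give
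\[
\E\,e^{-\Reg(\hat f^{\,\pi};n,a,b)}\le O(1)\int\E\prod_{i\le n}\frac{\tilde g(z_i)}{\bar\varphi(z_i)}\,\pi(\d g)\le e^{-(1-o(1))J(\varphi)r_n}.
\]
Some realization of $x$ therefore has regret at least $(1-o(1))J(\varphi)r_n$. Part (ii) now follows from the next lemma, since $\Lambda_{\EA}=\Lambda_\star$ when $\theta_\star\le1$.

\begin{lemma}\label{lem:extremal}
With $\ell=1$, the supremum of $J(\varphi)$ over the densities $f$ allowed in Step~4 is at least $\Lambda_\star^{2/3}$. If $\theta_\star>1$, some allowed pair $(f,\ell)$ has $J(\varphi)=\log^{2/3}(b/a)$.
\end{lemma}

\subsection{Proof of the minimax bound (Theorem~\ref{thm:NG})}

\noindent\textbf{Step 1: reduction to two integrals.}
Let $S_n=\int_{[0,1]^n}\max_{f\in\Dcal_{a,b}}\prod_if(x_i)\,\d x$. For any algorithm, $\prod_t\hat f_t(x_t)$ integrates to one over $[0,1]^n$. Hence $R_n(a,b)\ge\log S_n$.

In the other direction, given $f\in\Dcal_{a,b}$, let $h\in\mathcal H$ take on each cell the value of $f$ at the left endpoint. Then $h\ge f$ and $\int h\le1+b/M\le1+1/n$, so $W_n\ge e^{-1}\prod_if(x_i)$. As $\prod_t\hat f_t^{\,\NG}(x_t)=W_n/W_0$, we obtain
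\begin{equation}\label{eq:red}
\Reg(\hat f^{\,\NG};n,a,b)\le1+\log W_0 .
\end{equation}

\medskip\noindent\textbf{Step 2: integrating over the faces of the concave majorant.}
Rescale the ordered data to $y_i=nx_{(i)}\in(0,n]$, and consider the least concave majorant on $[0,y_n]$ of $y\mapsto\#\{i:y_i\le y\}$. A \emph{face} is a maximal interval $(t,t+v]$ on which the majorant is linear. If it contains $j$ points, its slope is $s=j/v$. Both the maximized likelihood and Lebesgue measure factorize over the faces (Lemma~\ref{lem:faces}), and this leads to the following two estimates.

\begin{lemma}\label{lem:upper}
Let $\theta\in\Theta$ and $\varepsilon=\frac12(\Lambda_\theta/n)^{2/3}$. Suppose that
\begin{equation}\label{eq:cond}
c\,e^{-\varepsilon\theta}\le c+\varepsilon(1-\theta)\qquad\text{for }c\in\{a,b\}.
\end{equation}
Then $\log W_0\le\frac32(\Lambda_\theta^2n)^{1/3}+\frac32\log(n+1)+1$.
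\end{lemma}

\begin{lemma}\label{lem:lower}
We have $\log S_n\ge\frac32(\Lambda_\star^2n)^{1/3}-O(\log n)$.
\end{lemma}

Condition \eqref{eq:cond} is immediate for $\theta\in[0,1]$. For any $\theta\in\Theta$, its right side minus its left side is $\varepsilon p_\theta(c)+O(\varepsilon^2)$, which is positive for large $n$. With \eqref{eq:red}, this proves \eqref{eq:NG}. Taking $\theta=\theta_\star$ and using Lemma~\ref{lem:lower} gives the expansion of $R_n(a,b)$.

\medskip\noindent\textbf{Step 3: computing the predictions.}
The function $W_n$ depends only on the vector of cell counts. If $\mathbf n$ is the count vector of $x_1,\ldots,x_t$, then
\[
W_t=\frac{(n-t)!}{M^{n-t}}\sum_{c_1+\cdots+c_M=n-t}\frac{W_n(\mathbf n+\mathbf c)}{c_1!\cdots c_M!}.
\]
Move each observation to the right endpoint of its cell. The faces of the resulting data, followed by any remaining empty cells, split the cells into runs. This is the unique splitting in which the average counts of the runs strictly decrease and no initial segment of a run has a larger average than the run itself. The maximizer in Lemma~\ref{lem:faces}(i) is constant on cells, so it attains the maximum in \eqref{eq:W}. Thus $e^{-n}W_n$ is a product of factors, each depending only on the length and total count of one run.

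For each interval of cells and each total, a recursion on the current cell and the partial count sums $\prod_l1/c_l!$ over the fillings that obey the condition on initial segments. A second recursion joins runs with decreasing averages. Its state is the last run, the total of that run and the cumulative total. Both recursions have polynomially many states in $n$ and $M$. This completes the proof of Theorem~\ref{thm:NG}.

\section{Applying the regret bounds to sequential testing}\label{sec:testing}
Let $P_1,P_2,\ldots\in(0,1]$ be p-values that are conditionally super-uniform under a null hypothesis. If each $\hat h_t$ is a predictable non-increasing density on $(0,1]$, then $M_n(\hat h)=\prod_{t\le n}\hat h_t(P_t)$ is a nonnegative supermartingale under the null. Rejecting when it reaches $1/\alpha$ gives a sequential test of level $\alpha$ \citep{VW,HWR}. Since $\log M_n(\hat h)=-\Lcal(\hat h,n)$, regret measures the evidence lost relative to the best fixed calibrator.

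A sequential test has no fixed horizon, and the range of the best calibrator is rarely known. We remove both inputs by a standard mixing argument. For integers $N\ge1$, $0\le i<N$ and $j\ge1$, run NG with horizon $N$, $a=i/N$ and $b=e^{j/N}$, and predict the uniform density after time $N$. Give this algorithm the initial weight
\[
\frac1{N^2(N+1)\,j(j+1)} .
\]
These weights sum to one. Let $\hat h_t$ be the average of the predictions, with each algorithm weighted in proportion to its initial weight times its wealth at time $t-1$. Every $f\in\Dcal$ satisfies $f(u)\le1/u$, so the sums converge and $\hat h_t$ is a non-increasing density on $(0,1]$.

\begin{theorem}[A minimax calibrator without tuning]\label{thm:cal}
The calibrator $\hat h$ has the following properties on every sequence in $(0,1]$.
\begin{enumerate}
\item[(i)] For all $0\le a<1<b<\infty$, $\ \Reg(\hat h;n,a,b)\le R_n(a,b)+O(\log n)$.
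\item[(ii)] For all $n\ge1$, with $B_n=3+\log(1/\min_{t\le n}P_t)$,
\[
\sup_{f\in\Dcal}\sum_{t\le n}\log f(P_t)-\log M_n(\hat h)\le2\,(nB_n^2)^{1/3}+7\log\bigl((n+1)B_n\bigr).
\]
\end{enumerate}
\end{theorem}

The benchmark in (ii) is the unconstrained Grenander estimator. Taking expectations gives risk bounds for densities that may vanish or be unbounded.

\begin{corollary}\label{cor:risk}
Let the $P_t$ be iid with density $q\in\Dcal$. If $q\in\Dcal_{a,b}$, the excess KL-risk of $\hat h$ is at most $\frac32(\Lambda_\star^2n)^{1/3}+O(\log n)$. If only $\E P_1^{-\eta}<\infty$ for some $\eta>0$, it is $O(n^{1/3}\log^{2/3}n)$.
\end{corollary}

By the Cauchy--Schwarz inequality, the moment condition holds for every square-integrable $q$. This includes the p-values of a one-sided Gaussian test.

\section{Discussion}
We have found the leading term of the worst-case regret, both for expert aggregation and for unrestricted algorithms. The gap between them grows slowly. When $\Lambda_{\EA}=\Lambda_\star$, the two leading terms cross at $\log^2n=108$, so our results do not rank the methods at small sample sizes.

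Several questions remain. Our running times are polynomials of high degree, and we make no computational claim for the calibrator of Section~\ref{sec:testing}. The predictions of NG lie in $\Dcal$, and we do not know whether regret $O(n^{1/3})$ is possible with predictions confined to $\Dcal_{a,b}$. Finally, Corollary~\ref{cor:risk} gives only an upper bound on the leading constant of the minimax risk.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Completing the proof of Theorem~\ref{thm:EA}}
We write $d(s,t)=s\log(s/t)-s+t$. The inequalities we need for $d$ are in Lemma~\ref{lem:d}.

\subsubsection{Proof of Lemma~\ref{lem:approx}}
Let $\theta=\min\{\theta_\star,1\}$ and $p=p_\theta$, so that $\Lambda_\theta=\Lambda_{\EA}$. The map $f\mapsto(1-n^{-2/3})f+n^{-2/3}$ sends $\Dcal_{a,b}$ into $\Dcal_{a_n,b}$ and increases the loss by $O(n^{1/3})=o(n\delta^2)$. It therefore suffices to approximate a minimizer $f$ of the loss over $\Dcal_{a_n,b}$.

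Averaging a density over the left-open intervals between consecutive elements of $\{0,1,x_1,\ldots,x_n\}$, and setting its value at $0$ to $b$, decreases none of its values at the data. By compactness, a minimizer $f$ exists among step functions of this form. Let $U=\{a_n<f<b\}$ and $I=\int_Up(f)$. Note that $\lambda(U)=O(I)$, since $p$ is positive on $[a,b]$.

\medskip\noindent\textbf{First-order conditions.}
For each value $s$ taken by $f$ on $(0,1]$, let $n_s$ be the number of observations in that level set and let $m_s>0$ be its mass under $f$. If $s\ne s'$ are two such values with $s>a_n$ and $s'<b$, a small mass can be moved from level $s$ to level $s'$ without leaving $\Dcal_{a_n,b}$. Optimality gives $n_{s'}/m_{s'}\le n_s/m_s$. So all levels in $(a_n,b)$ share one ratio $n_s/m_s=\nu$, and the level $b$, if present, has ratio at least $\nu$. We take $\nu=0$ if $U$ is empty.

Let $\ell=\lambda\{f=a_n\}$. Since $\theta\le1$, we have $p(a_n)\ge a_n$. Together with $\int p(f)=1$, this gives
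\begin{equation}\label{eq:nu}
\nu I\le\nu\bigl(1-p(a_n)\ell\bigr)\le\nu(1-a_n\ell)=\nu\sum_{s>a_n}m_s\le n .
\end{equation}
If a positive density $g$ is constant on the level sets of $f$ and equals $f$ outside $U$, then
\begin{equation}\label{eq:second}
\Lcal(g,n)-\Lcal(f,n)=\nu\int_Uf\log(f/g)=\nu\int_Ud(f,g).
\end{equation}

\medskip\noindent\textbf{Merging levels.}
Let $\Phi(s)=\int_a^s(t\,p(t))^{-1/2}\,\d t$, which maps $[a,b]$ onto $[0,\Lambda_{\EA}]$. For $\omega\in[0,\delta)$, cut $(a_n,b)$ at the points where $\Phi\in\omega+\delta\mathbb Z$, and at the points $(\sqrt{a_n}+i\tau)^2$ for $1\le i\le\lceil K/\log n\rceil$. This produces at most $k-2$ intervals. Call an interval \emph{low} if it lies below the last cut of the second kind, and \emph{high} otherwise. Define $g_1$ by averaging $f$ over $\{f\in C\}$ for each interval $C$, with $g_1=f$ outside $U$. Then $g_1\in\Dcal_{a_n,b}$, and it takes at most $k$ values.

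If $C$ is low, then $|\sqrt f-\sqrt{g_1}|\le\tau=o(\delta)$ on $\{f\in C\}$. If $C$ is high, then $\sqrt s$ is at least of order $1/\log n$ on $C$ and varies there by $O(\delta)$. So $s$ and $p(s)$ are constant on $C$ up to factors $1+o(1)$, uniformly in $C$.

Put $D_\omega(s)=\operatorname{dist}(\Phi(s),\omega+\delta/2+\delta\mathbb Z)$. On $C$, this is the distance from $\Phi(s)$ to a single point. The map $\Phi^{-1}$ is Lipschitz on $\Phi(C)$ with constant $\sup_C\sqrt{sp(s)}$, and a Lipschitz map multiplies a variance by at most the square of its constant. For high $C$, it follows that
\[
\int_{\{f\in C\}}(\sqrt f-\sqrt{g_1})^2
\le\frac{\sup_Csp(s)}{4\inf C}\int_{\{f\in C\}}D_\omega(f)^2
\le\frac{1+o(1)}4\int_{\{f\in C\}}p(f)D_\omega(f)^2 .
\]
For each $s$, the average of $D_\omega(s)^2$ over $\omega\in[0,\delta)$ is $\delta^2/12$. We may thus fix $\omega$ with $\int_Up(f)D_\omega(f)^2\le\delta^2I/12$. Summing over all intervals,
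\begin{equation}\label{eq:hell}
\int_U(\sqrt f-\sqrt{g_1})^2\le(1+o(1))\,\delta^2I/48 .
\end{equation}

\medskip\noindent\textbf{Rounding the heights.}
On $U$, let $i(u)=\lfloor(\sqrt{g_1(u)}-\sqrt{a_n})/\tau\rfloor\in\{0,\ldots,K-1\}$. For $w\in[0,1]$, consider the function equal to $(\sqrt{a_n}+\tau(i(u)+w))^2$ on $U$ and to $f$ elsewhere. It is non-increasing with values in $[a_n,b]$. Its integral is at most $1$ at $w=0$ and at least $1$ at $w=1$. Choose $w$ so that the integral is $1$, and call the function $g$.

Since $|\sqrt g-\sqrt{g_1}|\le\tau=o(\delta)$, the triangle inequality in $L^2(U)$ shows that \eqref{eq:hell} also holds for $g$. Where $f$ lies in a high interval, $f/g=1+o(1)$. Where it lies in a low interval, $|\sqrt f-\sqrt g|\le2\tau$ and $f/g\le(1+2\tau/\sqrt{a_n})^2=O(1)$. Lemma~\ref{lem:d} gives
\[
\int_Ud(f,g)\le(2+o(1))\int_U(\sqrt f-\sqrt g)^2+O(\tau^2)\lambda(U)\le(1+o(1))\,\delta^2I/24 .
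\]
By \eqref{eq:nu} and \eqref{eq:second}, $\Lcal(g,n)-\Lcal(f,n)\le(1+o(1))n\delta^2/24$.

\medskip\noindent\textbf{Rounding the breakpoints.}
Round $w$ up to a multiple of $1/K$. Then replace the resulting function by its supremum on each interval $((l-1)/K^2,l/K^2]$. This yields a staircase $h\ge g$ with $1\le\int h\le1+O(K^{-2})$. By \eqref{eq:norm}, the expert $h^\circ\in\mathcal E_n$ satisfies $\Lcal(h^\circ,n)\le\Lcal(g,n)+O(n/K^2)$. As $n/K^2=o(n\delta^2)$, the lemma follows.\hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:clusters}}
All implicit constants in this proof depend only on $\varphi$. Let $Q$ be the quantile function of $\varphi$, and set
\[
T=\lfloor n^{2/3}\rfloor,\qquad m=\lfloor n/(2T)\rfloor,\qquad c_j=Q(2Tj/n).
\]
The \emph{cells} $(c_{j-1},c_j]$, $1\le j\le m$, have length of order $n^{-1/3}$, and $1-c_m=O(n^{-1/3})$.

Draw $I_1,\ldots,I_m$ independently, with $I_j$ uniform on $2T(j-1)+\{1,\ldots,T\}$. Put $I_0=0$, $I_{m+1}=n$ and $Y_j=Q(I_j/n)$. The sequence $z$ consists of $I_j-I_{j-1}$ copies of $Y_j$, for $1\le j\le m+1$. Let $\bar\varphi$ be the average of $\varphi$ on each interval $(Y_{j-1},Y_j]$, extended continuously to $0$. Then $|\bar\varphi-\varphi|=O(n^{-1/3})$.

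Fix $g$, and let $g_-=g(Y_j)$ on $(Y_{j-1},Y_j]$. The number of observations at $Y_j$ is $n$ times the mass of this interval under $\bar\varphi$. Using $\int g\le1$, we get
\begin{equation}\label{eq:split}
\sum_{i\le n}\log\frac{\bar\varphi(z_i)}{g(z_i)}=n\int\bar\varphi\log\frac{\bar\varphi}{g_-}\ \ge\ n\int d(\bar\varphi,g_-)+n\int(g-g_-).
\end{equation}
For $2\le j\le m$, let $\Delta_j=g(c_{j-1})-g(c_j)$. Call cell $j$ \emph{active} if $\Delta_j\ge n^{-1/3}/\log n$, and let $A$ be the number of active cells. These quantities are not random. We show that the second term on the right of \eqref{eq:split} penalizes large $A$, and that the first penalizes small $A$.

\medskip\noindent\textbf{The cost of active cells.}
Let $t(y)=\lambda\{g>y\}$. If $g(c_j)<y<g(c_{j-1})$, then $t(y)\in[c_{j-1},c_j]$, and $\lambda\{g_->y\}$ equals $Y_j$ or $Y_{j-1}$. In the first case, $t(y)-\lambda\{g_->y\}=|t(y)-Y_j|$. In the second, with $\kappa=\varphi(1)/(2\varphi(0))$,
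\[
t(y)-\lambda\{g_->y\}\ge c_{j-1}-Y_{j-1}\ge\frac T{n\varphi(0)}\ge\kappa(c_j-c_{j-1})\ge\kappa|t(y)-Y_j| .
\]
For an active cell, let $\zeta_j$ be the average of $t(y)$ over $y\in(g(c_j),g(c_{j-1}))$. Integrating in $y$ and applying Jensen's inequality,
\[
\int(g-g_-)\ge\kappa\sum_{j\text{ active}}\Delta_j|\zeta_j-Y_j| .
\]
The number $\zeta_j$ is not random, while $Y_j$ is uniform on $T$ points at least $1/(n\varphi(0))$ apart. Summing two geometric series, for active $j$,
\[
\E\,e^{-n\kappa\Delta_j|\zeta_j-Y_j|}\le\frac2T\Bigl(1+\frac{\varphi(0)}{\kappa\Delta_j}\Bigr)\le C_0\,n^{-1/3}\log n=:e^{-L},
\]
where $C_0$ is a constant and $L\sim\frac13\log n$. By independence,
\begin{equation}\label{eq:active}
\E\,e^{-n\int(g-g_-)}\le e^{-LA}.
\end{equation}

\medskip\noindent\textbf{The cost of inactive stretches.}
Mark the active cells, the cells $1$ and $m$, and all cells whose index is a multiple of $\lfloor\log n\rfloor$. Split $(0,c_m]$ into blocks of consecutive cells, each ending at its only marked cell. A block has at most $\log n$ cells, and there are at most $A+O(n^{1/3}/\log n)$ blocks.

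Fix a block $G$, and let $G'$ be $G$ without its last two cells. Suppose that $w=\lambda(G')>0$. On $G'$, the function $g_-$ takes only values that $g$ takes on the unmarked cells of $G$. Its oscillation on $G'$ is therefore at most $n^{-1/3}$. Let $\check g$ be $g_-$ clipped to $[\min_{G'}\bar\varphi,\max_{G'}\bar\varphi]$. Clipping increases neither the oscillation nor $d(\bar\varphi,\cdot)$. So on $G'$,
\[
d(\bar\varphi,g_-)\ge\frac{(\bar\varphi-\check g)^2}{2\max_{G'}\bar\varphi},\qquad \bar\varphi-\check g=\varphi-c+O(n^{-1/3})
\]
for some number $c$. Since $|\varphi(u)-\varphi(u')|\ge|u-u'|\min_G|\varphi'|$ on $G$, a comparison of variances gives $\|\varphi-c\|_{L^2(G')}\ge\min_G|\varphi'|\,w^{3/2}/\sqrt{12}$.

Let $\psi=(\varphi'^2/\varphi)^{1/3}$, and let $\psi_G$ be its average over $G$. The functions $\varphi$ and $|\varphi'|$ are continuous and positive on $[0,1]$, and block lengths tend to zero uniformly. The triangle inequality now gives, for a constant $C$,
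\[
n\int_Gd(\bar\varphi,g_-)\ge(1-o(1))\frac{n\psi_G^3}{24}\bigl(\lambda(G)-Cn^{-1/3}\bigr)_+^3 .
\]
For $C$ large enough, this also holds when $G'$ is empty. Next, $L+X\ge3(L^2X/4)^{1/3}$ for $X\ge0$, and $3(nL^2/96)^{1/3}\sim r_n$. Hence
\[
L+n\int_Gd(\bar\varphi,g_-)\ge(1-o(1))\,r_n\int_G\psi-O(r_nn^{-1/3}).
\]
The last term is $O(\log^{2/3}n)=o(L)$. Moving it to the left, we can absorb it into the factor $1-o(1)$. Summing over blocks, and noting that the blocks beyond the first $A$ contribute $O(n^{1/3})=o(r_n)$ through their terms $L$, we obtain for every realization
\begin{equation}\label{eq:inactive}
LA+n\int d(\bar\varphi,g_-)\ge(1-o(1))J(\varphi)\,r_n .
\end{equation}
Combining \eqref{eq:split}, \eqref{eq:active} and \eqref{eq:inactive}, the terms $LA$ cancel and the lemma follows.\hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:extremal}}
Let $p=p_{\theta_\star}$ and $\rho(s)=\Lambda_\star^{-1}s^{-1/2}p(s)^{-3/2}$. By Lemma~\ref{lem:theta}, $\rho$ is a probability density on $[a,b]$ with mean one. Define $f_\star$ by $\int_{f_\star(u)}^b\rho=u$. Then $f_\star\in\Dcal_{a,b}$, and $f_\star'=-\Lambda_\star f_\star^{1/2}p(f_\star)^{3/2}$ is continuous on $[0,1]$. A change of variables gives
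\[
J(f_\star)=\int_a^b(\rho(s)/s)^{1/3}\,\d s=\Lambda_\star^{2/3}.
\]
Fix a positive, strictly decreasing linear density $f_0\in\Dcal_{a,b}$. For $0<\eta<1$, the density $f_\eta=(1-\eta)f_\star+\eta f_0\in\Dcal_{a,b}$ is regular. Fatou's lemma gives $\liminf_{\eta\to0}J(f_\eta)\ge\Lambda_\star^{2/3}$, which is the first claim.

If $\theta_\star>1$, then $a>0$ and $\int_a^b(s-1)s^{-2}\,\d s>0$ by Lemma~\ref{lem:theta}. Choose $\kappa$ with $\kappa\int_a^b(s-a)s^{-2}\,\d s=1-a$. The preceding inequality says that $\ell:=\kappa\int_a^bs^{-2}\,\d s<1$. The function $f(u)=\max\{a,(1/b+u/\kappa)^{-1}\}$ lies in $\Dcal_{a,b}$ and reaches $a$ at $u=\ell$. The associated $\varphi$ is regular and satisfies $-\varphi'=c\varphi^2$ for a constant $c$. Integrating $-\varphi'/\varphi=c\varphi$ gives $c=\log(b/a)$. Thus $J(\varphi)=c^{2/3}\int\varphi=\log^{2/3}(b/a)$.\hfill$\blacksquare$

\subsection{Completing the proof of Theorem~\ref{thm:NG}}
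Put $w_j=j^je^{-j}/j!$ and $C_n=n!\,e^n/n^n$. By Stirling's formula,
\[
w_j\le(2\pi j)^{-1/2},\qquad w_j=(2\pi j)^{-1/2}+O(j^{-3/2}),\qquad 1\le C_n\le e\sqrt n .
\]
By Lemma~\ref{lem:faces}, a face with $j$ points, length $v$ and slope $s=j/v\in[a,b]$ has likelihood factor $s^je^{-j}$ and volume element $v^{j-1}\d v/j!$. Their product is $w_j\,\d v/v$, which is $w_j\,\d s/s$ in terms of the slope. Multiplying by the \emph{tilt} $e^{-\varepsilon(\theta j+(1-\theta)v)}$ gives the measure
\begin{equation}\label{eq:mu}
\mu(\{j\}\times\d s)=w_j\,e^{-j\varepsilon p_\theta(s)/s}\,\frac{\d s}s,\qquad j\ge1 .
\end{equation}
For $\varepsilon=\frac12(\Lambda_\theta/n)^{2/3}$, we have
\begin{equation}\label{eq:eps}
n\varepsilon+\frac{\Lambda_\theta}{\sqrt{2\varepsilon}}=\tfrac32(\Lambda_\theta^2n)^{1/3},\qquad \frac{\Lambda_\theta}{(2\varepsilon)^{3/2}}=n .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:upper}}
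Let $H$ be the clipped slope function of Lemma~\ref{lem:faces}(i). After ordering and rescaling the data,
\[
W_0\le C_n\int_{0<y_1<\cdots<y_n<n}e^{-\int_0^nH}\prod_iH(y_i)\,\d y .
\]
Split $(0,n]$ into an initial piece, formed by the faces of slope above $b$, then the faces with slope in $[a,b]$, and then the remaining final piece. We have $H=b$ on the initial piece and $H=a$ on the final one. The counts of all these pieces sum to $n$, and so do their lengths. We may therefore multiply the factor of each piece by its tilt, provided we multiply the integral by $e^{n\varepsilon}$. We integrate over the spacings from right to left, dropping constraints when convenient.

Given the earlier pieces, the count $j$ and length $v$ of the final piece are determined. Its ordered points have volume at most $v^j/j!$. By \eqref{eq:cond}, it contributes at most
\[
\frac{(ave^{-\varepsilon\theta})^j}{j!}\,e^{-(a+\varepsilon(1-\theta))v}\le\exp\bigl\{v\bigl(ae^{-\varepsilon\theta}-a-\varepsilon(1-\theta)\bigr)\bigr\}\le1 .
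\]
The middle faces are ordered by slope, so together they contribute at most $\sum_{r\ge0}|\mu|^r/r!=e^{|\mu|}$, where $|\mu|$ is the mass of \eqref{eq:mu} over $s\in[a,b]$. For $t>0$,
\[
\sum_{j\ge1}w_je^{-jt}\le\int_0^\infty(2\pi u)^{-1/2}e^{-ut}\,\d u=(2t)^{-1/2},
\]
and hence $|\mu|\le\Lambda_\theta/\sqrt{2\varepsilon}$. A nonempty initial piece ends at an observation. If it has $j$ points, \eqref{eq:cond} shows that it contributes at most
\[
\int_0^\infty\frac{(be^{-\varepsilon\theta})^jv^{j-1}}{(j-1)!}\,e^{-(b+\varepsilon(1-\theta))v}\,\d v=\Bigl(\frac{be^{-\varepsilon\theta}}{b+\varepsilon(1-\theta)}\Bigr)^j\le1 .
\]
Summing over $j\in\{0,\ldots,n\}$ gives $W_0\le e\sqrt n\,(n+1)\exp\{n\varepsilon+\Lambda_\theta/\sqrt{2\varepsilon}\}$. The claim follows from \eqref{eq:eps}.\hfill$\blacksquare$

\subsubsection{Proof of Lemma~\ref{lem:lower}}
Take $\theta=\theta_\star$, $p=p_\theta$ and $\varepsilon$ as in \eqref{eq:eps}. Let $a'=an/(n-1)$, and restrict $\mu$ to slopes in $[a',b]$. Consider a Poisson process of pairs $(j,s)$ with the finite intensity $\mu$. Let $N$ be the sum of the counts $j$ over its points, and $V$ the sum of the lengths $v=j/s$.

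\medskip\noindent\textbf{Reduction to a local probability.}
Suppose that $y_n\in[n-1,n]$ and that all faces of the data have slopes in $[a',b]$. Let $H$ be the slope function on $[0,y_n]$. Then $f(u)=(y_n/n)H(y_nu)$ belongs to $\Dcal_{a,b}$, and $f(y_i/n)\ge(1-1/n)H(y_i)$. For $n\ge2$, the maximized likelihood is thus at least $\frac14e^n\prod_{\text{faces}}s^je^{-j}$. On such data, the product of the tilts of the faces is at most $e^{-n\varepsilon+|1-\theta|\varepsilon}$. Integrating over these data with Lemma~\ref{lem:faces}(ii), we get
\begin{equation}\label{eq:Slow}
S_n\ge\tfrac14\,C_n\,e^{n\varepsilon-|1-\theta|\varepsilon+|\mu|}\ \P\bigl(N=n,\ V\in[n-1,n]\bigr).
\end{equation}

\medskip\noindent\textbf{Mass and moments.}
The sum of a nonnegative unimodal function over the positive integers differs from its integral by at most a constant times its maximum. Using this, the integral test for decreasing functions, and the estimates on $w_j$, we have uniformly in $t>0$
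\begin{align*}
\textstyle\sum_jw_je^{-jt}&=(2t)^{-1/2}+O(\min\{1,t^{-1/2}\}),\\
\textstyle\sum_jjw_je^{-jt}&=(2t)^{-3/2}+O(\min\{t^{-1/2},t^{-3/2}\}),\\
\textstyle\sum_jj^2w_je^{-jt}&=O(t^{-5/2}).
\end{align*}
For $t\ge1$, these hold simply because the sums are $O(e^{-t})$. Substitute $t=\varepsilon p(s)/s\asymp\varepsilon/s$. The first two errors are controlled, also when $a=0$, by
\[
\int_0^b\min\{1,(s/\varepsilon)^{1/2}\}\frac{\d s}s=O(\log n),\qquad
\int_0^\infty\min\{(s/\varepsilon)^{1/2},(s/\varepsilon)^{3/2}\}\frac{\d s}{s^2}=\frac4\varepsilon .
\]
Replacing $a'$ by $a$ changes each main term by $O(1)$. Therefore
\begin{equation}\label{eq:mass}
|\mu|=\Lambda_\star/\sqrt{2\varepsilon}+O(\log n),
\end{equation}
and
\[
\E N=\int_a^b\frac{s^{1/2}\,\d s}{(2\varepsilon p(s))^{3/2}}+O(n^{2/3}),\qquad
\E V=\int_a^b\frac{s^{-1/2}\,\d s}{(2\varepsilon p(s))^{3/2}}+O(n^{2/3}).
\]
Both integrals equal $n$, by Lemma~\ref{lem:theta} and \eqref{eq:eps}. The variances of $N$ and $V$ are $\int j^2\,\d\mu$ and $\int(j/s)^2\,\d\mu$. Each is $O(\varepsilon^{-5/2}\int_0^bs^{-1/2}\,\d s)=O(\sigma^2)$, where $\sigma=n^{5/6}$.

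\medskip\noindent\textbf{A lower bound on the local probability.}
Fix $\eta>0$ with $a<1/(1+\eta)$ and $1+\eta<b$. Consider the box of pairs $(j,v)$ with both coordinates in $[n^{2/3},(1+\eta)n^{2/3}]$. For large $n$, their slopes lie in $[a',b]$. On this box, the density of $\mu$ with respect to counting measure in $j$ and Lebesgue measure in $v$ is $w_je^{-\varepsilon vp(j/v)}/v\ge c/n$, for a constant $c>0$. Write $\mu=\mu_0+\mu_1$, where $\mu_0$ has constant density $c/n$ on the box. Then $|\mu_0|\asymp n^{1/3}$, and our process is the union of independent Poisson processes with these two intensities.

Condition on the second process and on the number $R$ of points of the first. Then $(N,V)$ equals its conditional mean plus a pair $(\xi,\zeta)$ of independent variables. Here $\xi$ is a centered sum of $R$ iid discrete uniform variables, and $\zeta$ is a centered sum of $R$ iid continuous uniform variables. Taking a conditional mean does not increase variance. So by Chebyshev's inequality there is a constant $C$ such that, with probability at least $\frac12$, both conditional means are within $C\sigma$ of $n$ and $|\mu_0|/2\le R\le2|\mu_0|$.

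On this event, $\xi$ and $\zeta$ have standard deviations of order $\sigma$. By the Berry--Esseen theorem, each falls in $[2C\sigma,3C\sigma]$ with probability bounded away from zero. Both laws are symmetric and log-concave, hence unimodal. It follows that the mass of $\xi$ at each point of its lattice in $[-2C\sigma,2C\sigma]$, and the density of $\zeta$ on that interval, are at least $c'/\sigma$ for a constant $c'>0$. Consequently,
\[
\P\bigl(N=n,\ V\in[n-1,n]\bigr)\ge\tfrac12(c'/\sigma)^2 .
\]
Inserting this and \eqref{eq:mass} into \eqref{eq:Slow}, and using \eqref{eq:eps}, proves the lemma.\hfill$\blacksquare$

\subsection{Proof of results from Section~\ref{sec:testing}}
\subsubsection{Proof of Theorem~\ref{thm:cal}}
The wealth $M_n(\hat h)$ is the average of the component wealths under the initial weights. So the loss of $\hat h$ exceeds that of the component $(n,i,j)$ by at most $3\log(n+1)+2\log(j+1)$.

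For (i), take $i=\lfloor na\rfloor$ and $j=\lceil n\log b\rceil$. The range $[i/n,e^{j/n}]$ contains $[a,b]$, and its endpoints are within $O(1/n)$ of $a$ and $b$. Keep the value $\theta_\star$ associated with $(a,b)$. For large $n$, $p_{\theta_\star}$ is bounded away from zero on the larger range. Hence \eqref{eq:cond} holds there, and $\Lambda_{\theta_\star}$ grows by $O(1/n)$. Lemma~\ref{lem:upper}, \eqref{eq:red} and Theorem~\ref{thm:NG} give the claim.

For (ii), let $P_{\min}=\min_{t\le n}P_t$. Averaging $f\in\Dcal$ over $[0,P_{\min}]$ does not decrease its likelihood, and the result is bounded by $1/P_{\min}$. It is thus enough to use the component with $i=0$ and $j=\lfloor n\log(1/P_{\min})\rfloor+1$. For its range,
\[
\Lambda_{1/2}=\sqrt2\int_0^{e^{j/n}}\frac{\d s}{\sqrt{s(1+s)}}\le\sqrt2\,(2+j/n)\le\sqrt2\,B_n ,
\]
and $j+1\le nB_n$. By \eqref{eq:NG}, the left side of (ii) is at most
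\[
\tfrac32(2nB_n^2)^{1/3}+\tfrac{13}2\log(n+1)+2\log B_n+2 .
\]
Since $B_n\ge3$, this implies the stated bound.\hfill$\blacksquare$

\subsubsection{Proof of Corollary~\ref{cor:risk}}
The first claim follows by taking expectations in Theorem~\ref{thm:cal}(i). For the second, Jensen's inequality gives $\E B_n\le3+\eta^{-1}\log(n\,\E P_1^{-\eta})=O(\log n)$. The bound in Theorem~\ref{thm:cal}(ii) is concave and increasing in $B_n$, so a second application of Jensen's inequality finishes the proof.\hfill$\blacksquare$

\section{Supporting lemmas}\label{app:support}

\begin{lemma}\label{lem:theta}
The function $\theta\mapsto\Lambda_\theta$ is strictly convex and has a unique minimizer $\theta_\star\in\Theta$. With $p=p_{\theta_\star}$,
\[
\int_a^bs^{-1/2}p(s)^{-3/2}\,\d s=\int_a^bs^{1/2}p(s)^{-3/2}\,\d s=\Lambda_\star .
\]
Moreover, $\theta_\star>1$ if and only if $a>0$ and $\int_a^b(s-1)s^{-2}\,\d s=\log(b/a)-1/a+1/b>0$.
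\end{lemma}
\begin{proof}
The integrand defining $\Lambda_\theta$ is strictly convex in $\theta$ for $s\ne1$, and
\[
\frac{\d\Lambda_\theta}{\d\theta}=\frac12\int_a^b(1-s)\,s^{-1/2}p_\theta(s)^{-3/2}\,\d s .
\]
As $\theta\uparrow1/(1-a)$, we have $p_\theta(s)\to(s-a)/(1-a)$. The integral over $[a,1]$ then tends to $+\infty$, while the integral over $[1,b]$ stays bounded. In the same way, the derivative tends to $-\infty$ as $\theta\downarrow-1/(b-1)$. So it has a unique zero $\theta_\star$, at which the two integrals in the statement are equal. Their combination with weights $1-\theta_\star$ and $\theta_\star$ is $\Lambda_\star$. Finally, $\theta_\star<1$ if $a=0$, and for $a>0$ the last claim follows from the sign of the derivative at $\theta=1$.
\end{proof}

The next lemma is classical \citep{Grenander,SA}. We prove it in the form used above.

\begin{lemma}[Faces of the concave majorant]\label{lem:faces}
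\leavevmode
\begin{enumerate}
\item[(i)] Let $0<y_1\le\cdots\le y_n\le n$. Let $H$ equal the slope of each face clipped to $[a,b]$, and let $H=a$ on $(y_n,n]$. Then $H$ maximizes $e^{-\int_0^nh}\prod_ih(y_i)$ over non-increasing functions $h$ with values in $[a,b]$.
\item[(ii)] Call $j$ positive spacings with sum $v$ admissible if, for every $i\le j$, the first $i$ of them sum to at least $iv/j$. Consecutive groups of spacings form the faces of the data if and only if each group is admissible and their slopes strictly decrease. The image of Lebesgue measure on admissible $j$-tuples under the sum is $v^{j-1}\,\d v/j!$.
\end{enumerate}
\end{lemma}
\begin{proof}
Admissibility says that the counting function lies below its chord, which gives the characterization in (ii). The image of Lebesgue measure on all positive $j$-tuples is $v^{j-1}\,\d v/(j-1)!$. For almost every tuple, exactly one cyclic shift is admissible: the one that starts after the minimum of the partial sums of the spacings minus $v/j$. This proves (ii).

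For (i), divide a face into $j$ equal subintervals. Its $i$th point lies at or beyond the right end of the $i$th subinterval, so the value of $h$ there is at most its average over that subinterval. By the AM--GM inequality, the face contributes at most $\bar h^je^{-\bar hv}$, where $\bar h\in[a,b]$ is the average of $h$ over the face. This is largest when $\bar h$ is the clipped slope. The interval $(y_n,n]$ contributes at most $e^{-a(n-y_n)}$. The function $H$ attains all these bounds.
\end{proof}

\begin{lemma}\label{lem:d}
For $s,t>0$, the quantity $d(s,t)$ increases as $t$ moves away from $s$, and
\[
\frac{(s-t)^2}{2\max\{s,t\}}\le d(s,t)\le2\max\{1,s/t\}\,(\sqrt s-\sqrt t)^2 .
\]
\end{lemma}
\begin{proof}
The monotonicity and the lower bound follow from $d(s,t)=\int_t^s(s-u)u^{-1}\,\d u$. The function $r\mapsto d(s,r^2)$ and its derivative vanish at $r=\sqrt s$. Its second derivative is $2+2s/r^2$, which is at most $4\max\{1,s/t\}$ between $\sqrt s$ and $\sqrt t$. Taylor's theorem gives the upper bound.
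\end{proof}

\end{document}
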